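# Inductive Pairwise Ranking: The $d^2$ Barrier Is Computational

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random pairwise comparisons are needed to rank items that have $d$ features. We work in the transitive Feature Low Rank (FLR) model of Niranjan and Rajkumar (2017), where the link-transformed preferences are a bilinear form of rank $r$. Fix the accuracy and the bounds on the comparison probabilities. Then $O(d)$ comparisons determine the ranking for every $r$, while trace-norm methods use about $dr$, which can be $d^2$. Assuming that noisy XOR is pseudorandom, we prove that no polynomial-time algorithm can improve $dr$ by any fixed power of $d$, for $r=d^\gamma$ with any $\gamma\in(0,1]$. With polynomially fewer than $d\sqrt r$ comparisons, efficient algorithms can be made to do essentially no better than a random ranking. Both lower bounds hold in an exactly specified logit or probit model with uniformly sampled pairs. At full rank, the gap between statistical and efficient sample complexity is therefore nearly quadratic, and it cannot be larger.

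## 1 Introduction

In non-active ranking, a learner sees the outcomes of comparisons between random pairs of $n$ items and must order the items. Features can make the number of comparisons far smaller than $n$. Niranjan and Rajkumar (2017) formalized this with the FLR model $\psi(\mathbf P)=\mathbf F^\top\mathbf L\mathbf F$, where $\mathbf F$ holds the features and $\mathbf L$ is an unknown $d\times d$ matrix of rank at most $r$. For transitive $\mathbf P$ they state a guarantee with $O(d^2\log n)$ pairs. Their algorithm first estimates $\mathbf L$ and then sorts.

Once the dependence on $n$ is gone, the main question is the dependence on $d$. Transitivity suggests that estimating $\mathbf L$ is wasteful. Every top segment of the true ranking is a halfspace in feature space, and a few such halfspaces describe the ranking approximately. This takes $O(d)$ numbers, whereas $\mathbf L$ has about $dr$. We show that this saving is available statistically but not to efficient algorithms.

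**Our Contributions:** Table 1 summarizes the results.

1. *Tight lower bound:* Under the noisy XOR assumption, no efficient algorithm ranks from $d^{1-\delta}r$ comparisons (Theorem 1(a)). Estimating and then sorting has the best possible exponent.
2. *Near-total failure:* With $d^{1-\delta}\sqrt r$ comparisons, the error of efficient algorithms can be forced arbitrarily close to $1/2$ (Theorem 1(b)).
3. *Guarantees:* Standard tools give the complementary upper bounds (Proposition 1). They also show that the barrier disappears if each sampled pair is compared a sufficiently large constant number of times.
4. *Technique:* We construct a distribution over generalized linear models that all have the same decision boundary, yet hide that boundary when each model is observed any fixed number of times.

| Algorithm and data | Comparisons | Case $r=d$ |
|---|---|---|
| Unlimited time | $O(d)$ suffice | $d$ |
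| Polynomial time | $O(dr\log d)$ suffice | $d^2\log d$ |
| **Polynomial time, small constant error** | $d^{1-\delta}r$ **do not suffice** | $d^{2-\delta}$ |
| **Polynomial time, error 0.49** | $d^{1-\delta}\sqrt r$ **do not suffice** | $d^{3/2-\delta}$ |
| Polynomial time, repeated pairs | $O(d\log d)$ suffice | $d\log d$ |

*Table 1: Ranking in the transitive FLR model. The accuracy and the probability bounds are constants. In the lower bounds they may depend on $\delta$.*

### 1.1 Related Work and Background

**Ranking Models:** The FLR model extends the low-rank model of Rajkumar and Agarwal (2016) and the blade-chest model of Chen and Joachims (2016). Later work gives minimax estimation rates for skew-symmetric models without features (Lee and Chen 2025), nearly instance-optimal estimation for bilinear preferences (Lee et al. 2026), and guarantees for noisy inductive matrix completion (Yang and Ma 2026). These works estimate the latent matrix, and lower bounds for that task do not apply to ranking. Without features, a ranking's comparisons can be predicted efficiently from $n\,\mathrm{polylog}(n)$ examples (Hazan, Kale, and Shalev-Shwartz 2012). We know of no earlier computational lower bound for the FLR model.

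**Computational Lower Bounds:** Two lines of work are closest to ours.

1. *Agnostic learning:* Daniely, Linial, and Shalev-Shwartz (2013) derived trade-offs between samples and time from random constraint satisfaction. Daniely (2016) reduced XOR to learning halfspaces, using the fact that parity agrees with a low-degree threshold function near the middle of the cube. We use this idea for Theorem 1(b).
2. *Massart noise:* Halfspaces are hard to learn when an adversary sets each example's noise rate (Chen et al. 2020; Nasser and Tiegel 2022; Diakonikolas et al. 2022). The idea of hiding a conjunction by cancelling its low-degree correlations comes from this literature.

The FLR model has no such adversary. Its noise rates are fixed by $\mathbf L$, and $\mathbf L$ can be learned by convex programming. Our task is to make the model itself imitate an adversary until the sample size nearly reaches the number of parameters. For this we draw on probabilistic polynomials (Alman and Williams 2015), randomizing polynomials (Ishai and Kushilevitz 2000), and codes on graphs (Tanner 1981). Lemma 1 is similar in spirit to the batch reduction of Golowich, Moitra, and Rohatgi (2024).

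## 2 Feature-aware Ranking

### 2.1 Notation and Preliminaries

*General notation:* We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, trace and entrywise maximum norms. For $z\in\{\pm1\}^J$, let $\chi_A(z)=\prod_{l\in A}z_l$. The Hamming weight of a binary vector $y$ is $|y|$.

*Link functions:* The link $\psi$ is the logit or the probit. Put $\phi(z)=2\psi^{-1}(z)-1$. This function is odd, continuous and strictly increasing, with $|\phi|<1$, and
$$\phi(z)\le z,\qquad 1-\phi(z)\le 2e^{-z}\qquad(z\ge0).\tag{1}$$

*Computation:* In the assumption and the lower bounds, polynomial-time algorithms may be randomized and non-uniform. Two distributions are *indistinguishable* if every such algorithm has advantage $o(1)$. We ignore the exponentially small errors caused by rounding real probabilities.

**Assumption 1 (Noisy XOR).** *There is $\alpha\in(0,1/2)$ such that the following holds for all large enough fixed $t$ and every fixed $\nu\in(0,1/2)$. Let $\theta:[s]\to\mathbb F_2$ be uniform. A sample is a uniform tuple $(i_1,\dots,i_t)\in[s]^t$ together with the bit $\theta(i_1)+\dots+\theta(i_t)$, flipped with probability $\nu$. As $s\to\infty$, a list of $s^{\alpha t}$ samples is indistinguishable from one whose bits are independent and uniform.*

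This is the standard sparse parity-with-noise assumption, originating with Feige (2002) and Alekhnovich (2003). It is believed for every $\alpha<1/2$. See Kothari et al. (2017) for sum-of-squares evidence and Bangachev et al. (2024) for background.

### 2.2 Transitive Feature Low Rank Model

Let $\mathcal F(d,r,\Delta,B)$ consist of all feature matrices $\mathbf F=[\mathbf f_1,\dots,\mathbf f_n]\in\mathbb R^{d\times n}$ and preference matrices $\mathbf P$, for any $n$, such that:

1. $\mathbf Z:=\psi(\mathbf P)=\mathbf F^\top\mathbf L\mathbf F$, with $\mathbf L$ skew-symmetric of rank at most $r$;
2. $\Delta\le|Z_{ij}|\le B$ for all $i\ne j$;
3. the relation $i\succ j\iff Z_{ij}>0$ is transitive.

These are the hypotheses of Niranjan and Rajkumar's main theorem, with their $P_{\min}$ at least $\psi^{-1}(-B)$.

## 3 Problem Setup and Solution Approach

The learner receives $\mathbf F$ and $m$ independent comparisons. Each is a uniform pair $i\ne j$ with an outcome $Y\in\{\pm1\}$ of mean $\phi(Z_{ij})$. The learner outputs a ranking $\hat\sigma$. Its *error* is the expectation of $\operatorname{dist}(\hat\sigma,\mathbf P)$, the fraction of pairs ordered incorrectly.

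**Proposition 1.** *Fix $\epsilon,\Delta,B>0$. On $\mathcal F(d,r,\Delta,B)$ with $d\ge2$, error at most $\epsilon$ is achievable:*

- *(a) from $O(d)$ comparisons;*
- *(b) in polynomial time from $O(dr\log d)$ comparisons;*
- *(c) in polynomial time from $O(d\log d)$ random pairs, each compared $O(1)$ times.*

*The implied constants depend only on $\epsilon,\Delta,B$.*

The proof is in the appendix.

Our hard rankings have a simple form. Each item has a hidden class, and in turn takes the highest or the lowest free position according to that class. The items form blocks with independent secrets. Against each group of opponents, a block behaves as a different generalized linear model, but all these models have the class as their sign. With $d^{1-\delta}r$ comparisons, each of a typical block's models is seen only a bounded number of times.

### 3.1 Reduction

A **$(q,\beta,\epsilon_0)$-family** consists of constants $0<\Delta\le B$ and, for each $N$, the following objects, all samplable in time $\mathrm{poly}(N)$:

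- A secret.
- Given the secret, a random *description* $x$. Its class $\mathrm{cl}(x)\in\{\pm1\}$ depends on the secret. Its feature vector $\Phi(x)\in\{0,1\}^{O(N^\beta)}$ is efficiently computable without the secret.
- Given the secret, a random linear function $p(x)=\mathbf v^\top\Phi(x)$ satisfying $\Delta\le\mathrm{cl}(x)p(x)\le B$ for all $x$.

To form a *batch*, draw a fresh $p$ and $q$ independent descriptions. Label each description $x$ independently with a sign of mean $\phi(p(x))$. The function $p$ is not revealed. We require that every polynomial-time predictor, given $N$ batches and a fresh test description, misclassifies the test description with probability at least $\epsilon_0-o(1)$.

**Proposition 2.** *Let $0<\delta<\gamma\le1$ and $r=\lfloor d^\gamma\rfloor$. Suppose a $(q,\delta/16,\epsilon_0)$-family exists, with constants $\Delta,B$. Then every polynomial-time algorithm using $m\le d^{1-\delta}r^{q/(q+1)}$ comparisons has error at least $\epsilon_0-o(1)$ on some instance of $\mathcal F(d,r,\Delta/2,2B)$ with $n\le d^3$.*

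*Proof. The instance.* Divide the items into $k'=\lceil rd^{-\delta/4}\rceil$ consecutive groups. Each group has $\lceil d/r\rceil$ blocks of $N=d^2$ items. The total number $k$ of blocks lies between $d^{1-\delta/4}$ and $4d^{1-\delta/4}$, so $n=kN\le d^3$ for large $d$.

Give each block $a$ an independent secret. From that secret, independently draw a description $x_i$ for each of its items and a function $p_{a,\mathcal G}$ for each group $\mathcal G$.

We also need a low-rank approximation of $\mathbb 1(i<j)$. Writing $i_l$ for the $l$th most significant bit of $i$,
$$\mathbb 1(i<j)=\sum_l(1-i_l)\,j_l\,\mathbb 1(i\text{ and }j\text{ agree before bit }l).$$
View each bit prefix as the coefficients of a polynomial over a prime field of size $\Theta(\log^2n)$. Replace each equality test by the fraction of field points where the two polynomials agree. With a large enough implied constant, this gives a matrix $T_{ij}=\mathbf u_i^\top\mathbf u'_j$ with vectors of dimension $O(\log^5n)$ and
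$$|T_{ij}-\mathbb 1(i<j)|\le\Delta/(4B).$$

For $i$ in block $a$ and $j$ in group $\mathcal G$, set
$$M_{ij}=\begin{cases}p_{a,\mathcal G}(x_i)&\text{if }\mathcal G\text{ comes after the group of }i,\\ T_{ij}\,p_{a,\mathcal G}(x_i)&\text{if }\mathcal G\text{ is the group of }i,\\ 0&\text{otherwise,}\end{cases}\qquad \mathbf Z=\mathbf M-\mathbf M^\top .$$

*Membership in the model.* For $i<j$ we have $\Delta/2\le\mathrm{cl}(x_i)Z_{ij}\le2B$. The preferences are therefore transitive: the positive items come first in increasing order of index, followed by the negative items in decreasing order.

Give item $i$ of block $a$ the features
$$\mathbf f_i=\mathbf e_a\otimes(1,\Phi(x_i))\otimes(1,\mathbf u_i,\mathbf u'_i).$$
Their dimension is $O(kd^{\delta/8}\log^5d)\le d$, and we pad with zeros. On each pair of blocks, $M_{ij}$ is bilinear in $\mathbf f_i,\mathbf f_j$. Hence $\mathbf Z=\mathbf F^\top\mathbf L\mathbf F$ with $\mathbf L$ skew-symmetric.

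The columns of $\mathbf M$ in one group span at most $1+\operatorname{rank}\mathbf T$ dimensions. Thus $\operatorname{rank}\mathbf Z=O(k'\log^5d)\le r$. Projecting $\mathbf L$ on both sides onto the column space of $\mathbf F$ makes its rank equal to that of $\mathbf Z$.

*From ranking to prediction.* Draw the $m$ compared pairs and an independent uniform test pair $i<j$. Let $a$ be the block of $i$. The expected number of comparisons between $a$ and any given group is at most
$$\lambda:=\frac{3m}{kk'}\le3d^{-\delta/2}r^{-1/(q+1)}.$$
Each of the following events has probability $o(1)$:

- Block $a$ is compared with its own group: probability at most $\lambda$.
- It is compared more than $q$ times with some group: at most $k'\lambda^{q+1}$.
- One of its items is compared twice: at most $N(2m/n)^2\le\lambda^2$.
- Item $i$ is compared at all: at most $2m/n$.

Outside these events, a predictor can simulate the ranking input exactly, with the unknown secret placed in block $a$. It generates all other blocks itself. This supplies every comparison not involving $a$, and every comparison between $a$ and an earlier group.

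For each later group that is compared with $a$, one batch supplies the descriptions of the items of $a$ involved and the outcomes. Item $i$ receives the test description. Each remaining item of $a$ receives a description from an unused batch. At most $N$ batches are needed.

The predictor runs the ranking algorithm and answers $+1$ if $i$ is placed above $j$. Since $i\succ j$ exactly when $\mathrm{cl}(x_i)=1$, its error is within $o(1)$ of the ranking error averaged over our random instances. ∎

## 4 Analysis

We now state the main result and prove it.

**Theorem 1 (Computational limits of ranking with features).** *Suppose Assumption 1 holds. Fix $0<\delta<\gamma\le1$ and let $r=\lfloor d^\gamma\rfloor$.*

*(a) There are constants $\epsilon,\Delta,B>0$ with the following property. For every polynomial-time algorithm using at most $d^{1-\delta}r$ comparisons, and all large $d$, its error is at least $\epsilon$ on some instance of $\mathcal F(d,r,\Delta,B)$ with $n\le d^3$.*

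*(b) For every $\zeta>0$, there are constants $\Delta,B>0$ for which the same holds with error at least $1/2-\zeta$, for algorithms using at most $d^{1-\delta}\sqrt r$ comparisons.*

**Remark 1.** For $r=d$, part (a) rules out every polynomial-time guarantee of the form $m=C(\epsilon,\Delta,P_{\min})\,d^{2-\delta}\,\mathrm{polylog}(n)$. The function $C$ is arbitrary, and the exponent of the running time may depend on the same parameters. Well-conditioned features do not help: we may replace $\mathbf F$ by $d$ orthogonal rows of comparable lengths whose span contains its row space.

**Remark 2.** When $n$ is as large as in our instances, the theorem of Niranjan and Rajkumar prescribes one comparison per pair. Their sampling without replacement differs from ours by $o(1)$ in total variation there. They advise favoring distinct pairs over repetitions. Theorem 1 and Proposition 1(c) show that, for efficient algorithms, this choice can cost a factor of nearly $r$.

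*Proof of Theorem 1.* For (a), take $q+1\ge2/\delta$, so that $d^{1-\delta}r\le d^{1-\delta/2}r^{q/(q+1)}$. Apply Proposition 2 with $\delta/2$ to the family of Proposition 3 below, and set $\epsilon=\epsilon_0/2$. For (b), apply Proposition 2 to the family of Proposition 4 with $\zeta/2$. ∎

**Proposition 3.** *Under Assumption 1, for every $q\ge1$ and $\beta>0$ there is a $(q,\beta,\epsilon_0)$-family with $\epsilon_0>0$.*

**Proposition 4.** *Under Assumption 1, for every $\beta,\zeta>0$ there is a $(1,\beta,1/2-\zeta)$-family.*

The rest of this section proves Proposition 3. Proposition 4 and Lemmas 1–4 are proved in the appendix.

### 4.1 Ingredients

The first lemma lets us average out a secret that enters a distribution only through long XORs.

**Lemma 1 (Hiding a secret).** *Fix $t$ as in Assumption 1 and integers $\rho,k\ge1$. Let $\theta:[s]\to\mathbb F_2^\rho$ be uniform. Under a reference law, a record $R$ consists of $k$ independent uniform tuples in $[s]^t$ and independent, efficiently samplable auxiliary data. Let $\theta(R)$ list the sums of $\theta$ along these tuples. Let $f(R,u)$ be efficiently computable and lie between two positive constants.*

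*Then $O(s^{\alpha t/2})$ records, drawn independently given $\theta$ with density proportional to $f(R,\theta(R))$, are indistinguishable from records with density proportional to $\mathbb E_uf(R,u)$, where $u$ is uniform. Different records may use different functions $f$.*

Choose constants in the following order. First take integers $C,D\ge1$ with
$$(C^2+1)2^{-D}\le4^{-q-1},\qquad 2D+25\le\beta C,\tag{2}$$
and put $\omega=C^2$. This is possible because the first inequality needs only $D=O(q+\log C)$. Next take a large odd $t$ with $\alpha t\ge2C$. Finally take a sufficiently large multiple $c$ of $8$, and put $\rho=c/8$ and $J=c^3$.

Asymptotics in Lemmas 2–4 refer to $c\to\infty$ with the earlier constants fixed. After that, $c$ is fixed too, and only $N$ and $s=\lceil N^{1/C}\rceil$ grow.

Let $E$ be the edge set of the complete graph on $[c]$, and let $E(U)$ be the set of edges inside $U\subseteq[c]$. For a matrix $H\in\mathbb F_2^{\rho\times E}$, let $\mathcal C_j$ be the space of vectors in $\ker H$ supported on the edges at vertex $j$.

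**Lemma 2 (A locally generated code).** *For large $c$, some $H$ has the following properties.*

1. *$Hv\ne0$ whenever $0<|v|\le2\sqrt c$.*
2. *The columns at any vertex span $\mathbb F_2^\rho$, even after deleting up to $\sqrt c$ of them.*
3. *If $|U|\le C$, then $\sum_{j\notin U}\mathcal C_j=\{y\in\ker H:y_{E(U)}=0\}$.*

Fix this $H$ and a right inverse $H^+$. By property 2, a uniform solution of $Hy=b$ is uniform on any set of at most $\sqrt c$ coordinates. The same holds for a uniform solution supported at one vertex, on any at most $\sqrt c$ of that vertex's edges.

**Lemma 3 (A conjunction from long parities).** *Let $A$ be uniform among the subsets of $[J]$ whose size is divisible by $t$. For $z\in\{\pm1\}^J$ with $h$ negative entries, put $g(h)=\mathbb E_A[1-2\chi_A(z)]$. Then $g(0)=-1$, and $|g(h)-1|\le e^{-\Omega(c^3)}$ uniformly over $h\ge1$.*

Fix disjoint sets $S_0,\dots,S_\omega\subseteq E$ of $D$ edges each. Reading the bits of $y\in\mathbb F_2^E$ as integers, define
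$$\mathrm{gate}(y)=\sum_{i=0}^{\omega}\prod_{e\in S_i}(1-y_e),\qquad W(y)=\mathrm{gate}(y)\,(1+|y|)^{12}+e^{-c^3}.$$
Thus $W$ is a positive polynomial of degree at most $D+12$.

The next lemma uses the nonlinearity of the link. It produces the noise rates $g(h)$ exactly, even conditionally on a few coordinates of $y$.

**Lemma 4 (Exact masking).** *For large $c$, there are fully supported distributions $\pi_0,\dots,\pi_J$ on $\mathbb F_2^\rho$ with the following property. Draw $b\sim\pi_h$ and then $y$ uniformly subject to $Hy=b$. For every $S\subseteq E$ with $|S|\le\omega$,*
$$\mathbb E\Big[\phi\Big(\tfrac{2h-1}{J}W(y)\Big)\,\Big|\,y_S\Big]=g(h)\,\Gamma_S(y_S).\tag{3}$$
*Here $\Gamma_S:\mathbb F_2^S\to[0,1]$ does not depend on $h$, and its uniform average is at most $4^{-q}/2$.*

### 4.2 Proof of Proposition 3

*Secret.* The secret consists of independent uniform maps $\theta_0:[s]\to\mathbb F_2$ and $\theta_1:[s]\to\mathbb F_2^\rho$.

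*Descriptions.* A description has three parts.

- It has $J$ independent uniform *literals* $(i_l,\varsigma_l)\in[s]\times\{\pm1\}$. Their hidden values are $z_l=\varsigma_l(-1)^{\theta_0(i_l)}$. Let $h$ count the negative values.
- It has $c$ independent uniform *tags* $\tau_1,\dots,\tau_c\in[s]$.
- It has an *offset* $w=b+\sum_{j\le t}\theta_1(\tau_j)$, where $b\sim\pi_h$.

The class is $-1$ if $h=0$, and $+1$ otherwise.

*Linear functions.* For each vertex $j$ and each $\tau\in[s]$, independently draw $\xi_{j,\tau}\in\mathbb F_2^E$. It is uniform among the vectors supported on the edges at $j$ that satisfy
$$H\xi_{j,\tau}=\begin{cases}\theta_1(\tau)&j\le t,\\0&j>t.\end{cases}$$
Set
$$y(x)=H^+w+\sum_{j=1}^c\xi_{j,\tau_j},\qquad p(x)=\frac{2h-1}{J}\,W(y(x)).$$
Then $Hy(x)=b$. Also, $\mathrm{cl}(x)p(x)$ lies between two positive constants.

Each bit $y_e(x)$ depends only on the offset and two tags. So $p$ is a sum of terms, each depending on the offset, one literal and at most $2D+24$ tags. Let $\Phi(x)$ list the indicators of all possible values of all such collections. Then $p$ is linear in $\Phi$, and by (2) the dimension is $O(s^{2D+25})=O(N^\beta)$.

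*The law of a batch.* Fix the secret and descriptions $x^1,\dots,x^q$. Put $y^i=y(x^i)$ and $b_i=w_i+\sum_{j\le t}\theta_1(\tau^i_j)$. Let $U$ be the set of vertices at which two of the descriptions have equal tags, and let $S=E(U)$. If $|U|\le C$, we claim:

- (i) The joint law of $y^1_S,\dots,y^q_S$ depends only on the tags and offsets, and each $y^i_S$ is uniform.
- (ii) Given these restrictions, the $y^i$ are independent. Each is uniform subject to its restriction and to $Hy^i=b_i$.

For (i), only the vectors $\xi_{j,\tau}$ with $j\in U$ affect $S$. By property 2, their entries on the edges of $S$ at $j$ are independent uniform bits, whatever $\theta_1$ is.

For (ii), condition on all those vectors. The remaining summands $\xi_{j,\tau_j^i}$ with $j\notin U$ are distinct, hence independent, and each is uniform on a coset of $\mathcal C_j$. So each $y^i$ is uniform on a coset of $\sum_{j\notin U}\mathcal C_j$. By property 3, this coset is determined by $b_i$ and $y_S^i$, which proves (ii).

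*Removing $\theta_1$.* Attach to the test description an extra sign $Y^*$ of mean $\frac12z_1\cdots z_t$. The predictor does not see it. We will show that the data are indistinguishable from data in which $Y^*$ is an independent fair sign.

Relative to uniform descriptions and labels, a batch has density
$$f=\prod_{i=1}^q2^\rho\pi_{h_i}(b_i)\cdot\mathbb E_\xi\prod_{i=1}^q\Big(1+Y_i\,\phi\big(\tfrac{2h_i-1}{J}W(y^i)\big)\Big).\tag{4}$$
We have $\Pr(|U|>C)=O(s^{-C-1})$. Replace $f$ by $1$ on that event. This changes the joint law of the $N\le s^C$ batches by $o(1)$ in total variation.

By (i) and (ii), $f$ now depends on $\theta_1$ only through the $q$ sums $\sum_{j\le t}\theta_1(\tau_j^i)$. It is a fixed positive function of these sums, the offsets, the labels, the $h_i$, and the pattern of equal tags. In particular, it lies between two positive constants.

Apply Lemma 1, with $\theta_0$ sampled by the reduction. Averaging over the $q$ sums amounts to drawing each $b_i$ independently from $\pi_{h_i}$. In Lemma 4, $y_S$ is independent of $b$, since it is uniform on every coset. So (ii) and (3) turn (4) into
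$$\bar f=\mathbb E\prod_{i=1}^q\big(1+Y_i\,g(h_i)\Gamma_S(y_S^i)\big)=\sum_{I\subseteq[q]}\mu_I\prod_{i\in I}Y_i\,g(h_i).\tag{5}$$
Here $\mu_I=\mathbb E\prod_{i\in I}\Gamma_S(y^i_S)$ depends only on the tags and offsets, by (i). We have $\mu_\emptyset=1$, and $0\le\mu_I\le4^{-q}/2$ for $I\neq\emptyset$. When $|U|>C$, we set $\mu_I=0$ for $I\ne\emptyset$.

In the same application of Lemma 1, the test record's density $2^\rho\pi_h(b)(1+\frac12Y^*z_1\cdots z_t)$ becomes $1+\frac12Y^*z_1\cdots z_t$.

*Removing $\theta_0$.* Add independent sets $A_1,\dots,A_q$, distributed as in Lemma 3, to the reference law of each batch. Then (5) is the marginal of the density
$$\sum_{I\subseteq[q]}\mu_I\prod_{i\in I}Y_i\big(1-2\chi_{A_i}(z^i)\big).$$
This lies in $[1/2,3/2]$, because $\sum_I3^{|I|}=4^q$. Each $A_i$ splits into sets of size $t$. So the density depends on $\theta_0$ only through its sums along a bounded number of independent uniform $t$-tuples. The same is true of the test record.

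Apply Lemma 1 again, now with one-bit secret values. The test density becomes $1$, so $Y^*$ becomes an independent fair sign.

*Conclusion.* Let $\widehat{\mathrm{cl}}$ be the output of a polynomial-time predictor on the original data. By indistinguishability, $\mathbb E[\mathbb 1(\widehat{\mathrm{cl}}=-1)Y^*]=o(1)$. On the other hand, the negative class has probability $2^{-J}$, and $z_1\cdots z_t=1$ on it. Therefore
$$2\,\mathbb E\big[\mathbb 1(\widehat{\mathrm{cl}}=-1)Y^*\big]=\mathbb E\big[\mathbb 1(\widehat{\mathrm{cl}}=-1)\,z_1\cdots z_t\big]\ge2^{-J}-\Pr(\widehat{\mathrm{cl}}\ne\mathrm{cl}).$$
This proves the proposition with $\epsilon_0=2^{-J}$. ∎

## 5 Discussion and Future Directions

Under Assumption 1, efficient ranking from single comparisons of random pairs costs essentially as much as estimating the whole latent matrix, although $O(d)$ comparisons contain enough information.

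The result concerns exponents and worst-case features. The constants in Theorem 1(a) depend on $\delta$ and are far from practical values. We do not know whether its error can be an absolute constant throughout the range from $d\sqrt r$ to $dr$. It is also open which natural conditions on the features remove the gap.

## A Proof of Proposition 1

**(a)** Every proper top segment has the form $\{j:\mathbf f_j^\top\mathbf L\mathbf f_i>0\}$. Such halfspaces have VC dimension at most $d$. By Haussler (1995), for any $k\ge2$ there is a list of $\exp(O(d\log k))$ sets, depending only on $\mathbf F$, that approximates every halfspace to within $n/k^2$ items.

For each choice of $k-1$ listed sets, form a candidate ranking. Order the items by how many of the sets contain them, breaking ties by index. If the sets approximate the true $k$-quantile segments, at most $n/k$ items receive the wrong count. That candidate has distance at most $3/k$.

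Choose the candidate that contradicts the fewest comparisons. A ranking's excess probability of contradicting a comparison lies between $\phi(\Delta)\operatorname{dist}$ and $\operatorname{dist}$. Hoeffding's inequality and a union bound give
$$\phi(\Delta)\,\mathbb E\operatorname{dist}(\hat\sigma,\mathbf P)\le 3/k+O\big(\sqrt{dk\log k/m}\big).$$
Take $k$ to be a large constant and $m$ a large multiple of $d$.

**(b)** Let $\Pi$ project onto the row space of $\mathbf F$. Call item $i$ *heavy* if $\|\Pi\mathbf e_i\|^2>d/(\eta n)$. At most $\eta n$ items are heavy. Let $\sum'$ denote the sum over sampled pairs $(i,j)$ with no heavy item.

With independent fair signs $\varepsilon$, the matrices $\varepsilon\,\Pi\mathbf e_i\mathbf e_j^\top\Pi$ in such a sum have norm at most $d/(\eta n)$ and matrix variance at most $2d/n^2$. They act on a space of dimension at most $d$. Matrix Bernstein (Tropp 2012) gives
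$$\mathbb E\Big\|{\sum}'\varepsilon\,\Pi\mathbf e_i\mathbf e_j^\top\Pi\Big\|=O\Big(\frac{\sqrt{md\log d}}{n}+\frac{d\log d}{\eta n}\Big).\tag{6}$$

Minimize the empirical average of the convex, $2$-Lipschitz loss $\int_0^{Z'_{ij}}\phi(u)\,du-YZ'_{ij}$ over skew-symmetric matrices satisfying
$$\mathbf Z'=\Pi\mathbf Z'\Pi,\qquad\|\mathbf Z'\|_\infty\le B,\qquad\|\mathbf Z'\|_*\le Bn\sqrt r.$$
The true matrix is feasible. By symmetrization, contraction and (6), the expected excess population loss is
$$O\Big(B\eta+B\sqrt{\frac{rd\log d}{m}}+\frac{B\sqrt r\,d\log d}{\eta m}\Big).$$
This is arbitrarily small when $\eta$ is small and $m$ is a large multiple of $dr\log d$.

Every pair has nonnegative excess loss. A pair with $Z'_{ij}Z_{ij}\le0$ has excess loss at least $\int_0^\Delta(\phi(\Delta)-\phi(u))\,du>0$. So the expected fraction of wrong signs is arbitrarily small.

Finally, sort by the number of wins in the estimated tournament. This gives a $5$-approximate minimum feedback arc set (Coppersmith, Fleischer, and Rudra 2006). The distance is therefore at most six times the fraction of wrong signs.

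**(c)** For each sampled pair, apply $\psi$ to the empirical win frequency and clip to $[-B,B]$. With a large constant number of repetitions, the resulting estimate $\hat z$ has bias at most $\eta$. Put
$$\mathbf X=\frac{n(n-1)}m{\sum}'\hat z\,\Pi\mathbf e_i\mathbf e_j^\top\Pi .$$
Bounding by the Frobenius norm gives $\|\mathbb E\mathbf X-\mathbf Z\|\le(\eta+B\sqrt{2\eta})n$. Symmetrization, contraction and (6) then make $\mathbb E\|\mathbf X-\mathbf Z\|/n$ arbitrarily small with $m=O(d\log d)$ pairs.

Let $\mathbf Z'$ be nearest to $\mathbf X$ in operator norm among skew-symmetric matrices with entries in $[-B,B]$. Then $\|\mathbf Z'-\mathbf Z\|\le2\|\mathbf X-\mathbf Z\|$.

Write $V(\sigma,\mathbf Z)$ for the sum of $Z_{ij}$ over pairs with $i$ above $j$ in $\sigma$. Cutting $\sigma$ into $k$ nearly equal intervals shows that
$$|V(\sigma,\mathbf Z)-V(\sigma,\mathbf Z')|\le 2Bn^2/k+kn\|\mathbf Z-\mathbf Z'\|.$$
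Maximizing $V(\cdot,\mathbf Z')$ is a maximum acyclic subgraph problem with bounded weights. It can be solved to additive error $\eta n^2$ in randomized polynomial time (Frieze and Kannan 1999). Each misordered pair lowers $V(\cdot,\mathbf Z)$ by at least $2\Delta$, so the error can be made at most $\epsilon$. ∎

## B Proof of Proposition 4

Take a large constant $t$, and put $\ell=\lceil\sqrt t\rceil$ and $s=\lceil N^{2/(\alpha t)}\rceil$. The secret is $\theta_0$, and a description consists of $t$ literals as in Section 4.2. Their values $z$ are uniform on $\{\pm1\}^t$. Let $h$ count the negative values, and put $\bar z=1-2h/t$ and $\chi=\prod_lz_l=(-1)^h$. Define
$$g(h)=1+\Lambda\chi\,(1-\bar z^2)^\ell,\qquad\mathrm{cl}=\operatorname{sign}g(h).$$
Choose $\Lambda\in[2,3]$ so that $|g(h)|\ge1/(10t)$ for all $h$. This is possible because each $h$ excludes an interval of length at most $8/(10t)$.

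We have $\mathrm{cl}=\chi$ unless $\ell\bar z^2\ge1/2$, which has probability at most $2\ell/t$. Also, $g(h)<0$ only if $|h-t/2|\le t^{3/4}$. So some polynomial $p_0(h)$ of degree $O(t^{3/4})$ has the same strict sign as $g(h)$ on $\{0,\dots,t\}$.

*Linear functions.* Let $\hat h$ be the unbiased estimate of $h$ from $\lceil t^{3/4}\rceil$ positions sampled with replacement. For $0\le j\le t$, define the random polynomial
$$Q_j(z)=\mathbb 1\big(|\hat h-j|\le t^{3/4}\big)\prod_{i\in\mathbb Z:\;0<|i-j|\le2t^{3/4}}(h-i).$$
It has degree $O(t^{3/4})$, and the law of its value depends only on $h$. If $|\hat h-h|\le t^{3/4}$, then $Q_j\ne0$ exactly when $h=j$. By Hoeffding's inequality, the matrix $R_{hj}=\Pr(Q_j\ne0\mid h)$ differs entrywise from the identity by at most $2e^{-2t^{1/4}}$.

Let $p=p_0\cdot(KQ_j^2+1/K)$ with probability $\lambda_j$, and let $p=p_0/K$ with the remaining probability. We want
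$$\mathbb E_p\,\phi(p)=\eta\,g(h)\quad\text{for all }h.\tag{7}$$
This is a linear system in $\lambda$. As $K\to\infty$, it converges to $\mathbf R\lambda=\eta|g|$. For large $t$ and any small enough $\eta>0$, the limiting system is nonsingular and has a strictly positive solution with $\sum_j\lambda_j<1$. Hence so does (7) for some finite $K$.

The product $\mathrm{cl}\cdot p$ takes finitely many positive values. Each $p$ is linear in the indicators of the values of sets of $O(t^{3/4})$ literals. The dimension is $s^{O(t^{3/4})}=O(N^\beta)$ for large $t$.

*Hardness.* Fix $\nu=1/4$. Every nonempty set $A$ in the Fourier support of $g$ has size $t-2j$ for some $j\le\ell$. We can generate a description together with a noisy copy of $\chi_A(z)$ as follows. Wait for an XOR sample whose first $2j$ indices are equal in consecutive pairs. Put its other indices in the positions of $A$. Draw the remaining indices and all signs independently, and adjust the sample's bit for the signs. This uses at most $s^\ell$ samples in expectation. For $A=\emptyset$, no sample is needed.

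Choose $A$ with probability $2\eta|\hat g(A)|$, and label the description with the noisy copy times $\operatorname{sign}\hat g(A)$. With the remaining probability, use a uniform description and a fair label. For small $\eta$ this is well defined, and by (7) it reproduces a batch of size one. Generate the test description with a noisy copy of $\chi$, kept from the predictor. With probability $1-o(1)$, all this uses $O(Ns^\ell)\le s^{\alpha t}$ samples.

If the XOR bits are uniform, the withheld copy is a fair sign independent of the prediction. Assumption 1 therefore gives $\mathbb E[\widehat{\mathrm{cl}}\,\chi]=o(1)$. The error is at least $1/2-2\ell/t-o(1)$, and $2\ell/t\le\zeta$ for large $t$. ∎

## C Proof of Lemma 1

Replacing one coordinate at a time extends Assumption 1 to secrets with values in $\mathbb F_2^\rho$, with independent noise in each coordinate.

Let $\mathcal N_\nu$ be the operator that averages a function of $u\in\mathbb F_2^{\rho k}$ over independent bit flips of rate $\nu$. It is a matrix of fixed size that tends to the identity as $\nu\to0$. So for a small constant $\nu$, the function $\tilde f(R,\cdot)=\mathcal N_\nu^{-1}f(R,\cdot)$ also lies between two positive constants.

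Build a proposed record from $k$ fresh samples, and let $u$ be their observed values. Accept it with probability proportional to $\tilde f(R,u)$. With noisy XOR samples, an accepted record has density proportional to $f(R,\theta(R))$. With uniform values, its density is proportional to $\mathbb E_u\tilde f(R,u)=\mathbb E_uf(R,u)$.

The acceptance probability is bounded below, so $s^{\alpha t}$ samples suffice with probability $1-o(1)$. A distinguisher for the records would thus contradict Assumption 1. ∎

## D Proof of Lemma 2

Choose $H$ uniformly. Property 1 fails with probability at most $c^{4\sqrt c}2^{-\rho}=o(1)$.

For property 2, take a union bound over the vertex, the deleted columns, and a nonzero functional vanishing on the other columns. The failure probability is at most $c^{1+\sqrt c}\,2^\rho\,2^{-(c-1-\sqrt c)}=o(1)$.

For property 3, we first show that the following holds with probability $1-o(1)$. For every $|U|\le C$, if vectors $a_j\in\mathbb F_2^\rho$, $j\notin U$, satisfy
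$$\langle a_j+a_{j'},H_{\{j,j'\}}\rangle=0\quad\text{for all distinct }j,j'\notin U,\tag{8}$$
then they are all equal.

Translate the $a_j$ so that a most frequent value is zero, and suppose $l\ge1$ of them are nonzero. There are at most $(c2^\rho)^l$ such choices. Every $a_j$ differs from at least $l$ others. So (8) imposes at least $(c-C)l/2$ independent conditions, each of probability $1/2$. The total failure probability is at most
$$(c+1)^C\sum_{l\ge1}\big(c\,2^{\rho-(c-C)/2}\big)^l=o(1).$$

Now let $\lambda\in\mathbb F_2^E$ be orthogonal to every $\mathcal C_j$ with $j\notin U$. For each such $j$, there is $a_j$ with $\lambda_e=\langle a_j,H_e\rangle$ on all edges at $j$. These vectors satisfy (8), so they equal a common vector $a$. Hence $\lambda$ agrees with $H^\top a$ outside $E(U)$. It is therefore orthogonal to every $y\in\ker H$ with $y_{E(U)}=0$. This proves one inclusion in property 3, and the other is immediate. ∎

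## E Proof of Lemma 3

Averaging over the $t$th roots of unity gives
$$\mathbb E_A\chi_A(z)=\frac{\sum_{u^t=1}(1+u)^{J-h}(1-u)^h}{\sum_{u^t=1}(1+u)^J}.$$
This equals $1$ when $h=0$. Since $t$ is odd, every root $u\ne1$ satisfies $|1\pm u|\le2\cos(\pi/2t)$. The root $u=1$ contributes $2^J$ to the denominator, and nothing to the numerator when $h\ge1$. In that case the ratio is $O(t\cos^J(\pi/2t))=e^{-\Omega(c^3)}$. ∎

## F Proof of Lemma 4

Fix $h$ and put $a=|2h-1|/J\in[c^{-3},2]$. All estimates below are uniform in $h$. Let $\mathcal B=\{v\in\mathbb F_2^E:|v|\le\omega\}$, which has size $c^{O(1)}$. For $u\in\mathcal B$, write $y^u=\prod_{e:u_e=1}y_e$. Define
$$G(y)=\mathbb 1(\mathrm{gate}(y)>0)-\phi(aW(y)).$$
Then $|G|\le1$, and two further bounds hold.

- If $|y|>\sqrt c$, then $|G(y)|\le2e^{-c^3}$. Indeed, $aW\ge c^3$ when the gate is positive, and $aW\le2e^{-c^3}$ when it is zero. In both cases (1) applies.
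- If $v\in\mathcal B$, then $v$ vanishes on some $S_i$, so its gate is positive. Hence $G(v)\ge G_0:=1-\phi(2(\omega+1)^{13}+2)>0$. This bound does not depend on $c$.

Let $\kappa=2^{\rho-|E|}\ge2^{-c^2}$ be the reciprocal of the size of a coset of $\ker H$. For $v\in\mathcal B$, every other point in the coset of $v$ has weight above $\sqrt c$, by property 1. Thus
$$\mathbb E[G(y)y^u\mid Hy=Hv]=\kappa\big(G(v)v^u\pm e^{-\Omega(c)}\big).\tag{9}$$
For $y$ uniform on all of $\mathbb F_2^E$,
$$|\mathbb E[G(y)y^u]|\le2^{-|E|}c^{2\sqrt c}+2e^{-c^3}\le\kappa e^{-\Omega(c)}.\tag{10}$$
The number $o_u=\mathbb E[\mathbb 1(\mathrm{gate}(y)>0)y^u]$ is the same on every coset, since it involves at most $(\omega+1)D+\omega\le\sqrt c$ coordinates.

For unknowns $(x_v)_{v\in\mathcal B}$, let $\pi_h$ put mass $x_v/G(v)$ at $Hv$ and spread the remaining mass uniformly over $\mathbb F_2^\rho$. By (9) and (10),
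$$\mathbb E[\phi(aW(y))y^u]=o_u-\kappa\big((\mathbf Q+\mathbf Q')\mathbf x+\mathbf x'\big)_u.\tag{11}$$
Here $Q_{uv}=v^u$. The entries of $\mathbf Q'$ and $\mathbf x'$ do not depend on $\mathbf x$ and have size $e^{-\Omega(c)}$. The matrix $\mathbf Q$ is the inclusion matrix of sets of size at most $\omega$. By Möbius inversion, its inverse has entries in $\{0,\pm1\}$.

Put $\bar x=G_0/(4|\mathcal B|)$. We require that (11) equal
$$|g(h)|\,\big(o_u-\kappa\bar x(\mathbf Q\mathbf 1)_u\big)\quad\text{for every }u\in\mathcal B.\tag{12}$$
By Lemma 3, $\big|1-|g(h)|\big|/\kappa\le e^{-\Omega(c^3)}$. So the requirement is a linear system of the form
$$(\mathbf Q+\mathbf Q')\mathbf x=\bar x\,\mathbf Q\mathbf 1+\mathbf x'',\qquad\|\mathbf x''\|_\infty\le e^{-\Omega(c)}.$$
Both $\|\mathbf Q^{-1}\|$ and $1/\bar x$ are at most polynomial in $c$. For large $c$, the system therefore has a solution with $0<x_v\le2\bar x$ for all $v$. The masses $x_v/G(v)$ sum to at most $1/2$. Hence $\pi_h$ is a probability distribution with full support.

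The sign of $g(h)$ is that of $2h-1$, and $\phi$ is odd. So (12) shows that $\mathbb E[\phi(\frac{2h-1}JW(y))y^u]$ equals $g(h)$ times a number independent of $h$. For $|S|\le\omega$, the restriction $y_S$ is uniform, and the monomials supported in $S$ span all functions of $y_S$. This proves (3).

Taking $h=0$ gives $\Gamma_S(y_S)=\mathbb E[\phi(W(y)/J)\mid y_S]\in[0,1]$. By (1) and (2), its average is at most
$$(\omega+1)2^{-D}+e^{-c^3}\le4^{-q}/2.\qquad∎$$
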